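# Sparsity Can Save Samples: An Exponential Separation of Top-p from Top-k and Dense Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture-of-Experts (MoE) models turn a softmax gate into a prediction by dense, Top-$k$ or Top-$p$ routing. Ghosh, Nguyen and Rinaldo recently bounded the estimation error of all three rules by the same parametric term, up to a routing cost. We ask whether the rules also have the same approximation power, and answer this for linear gates and bounded experts. Dense and Top-$k$ routing collapse to Top-1: for every $k$ and every input distribution, a model with $K$ experts is within $\varepsilon$ of a Top-1 model with $K^{O(1/\varepsilon^2)}$ experts. Top-$p$ routing does not collapse, because experts that are never activated still bend its routing boundaries. With $2d+O(1)$ constant experts, at most two of them active, it recognizes a Euclidean ball in $\mathbb R^d$. Merely to beat the constant predictor by a fixed margin, dense and Top-$k$ models need $e^{\Theta(\sqrt d)}$ constant experts under Gaussian inputs, and $d^{\Theta(d)}$ Lipschitz experts on two concentric spheres. It follows that least squares can succeed with polynomially many samples under Top-$p$ routing while needing $e^{\Omega(\sqrt d)}$ under the other two rules, however $K$ and $k$ are tuned.

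## 1 INTRODUCTION

An MoE model scores its experts with a gate and averages the outputs of some of them (Jacobs et al., 1991). Dense routing keeps every expert. Top-$k$ routing keeps the $k$ best (Shazeer et al., 2017). Top-$p$ routing keeps the best experts until their total gate probability reaches $p$ (Huang et al., 2024).

Ghosh, Nguyen and Rinaldo (2026) analyze the three rules together. With the number of experts held fixed, they find that sparsity does not lower the worst-case sample complexity, and their Top-$p$ bound has the form of their Top-$k$ bound at $k=\lceil Kp\rceil$. Their oracle inequality also contains an approximation error, which they leave uncontrolled. This raises a question: *is Top-$p$ just Top-$k$ with a variable $k$, or can it represent functions that the other rules cannot?*

One feature suggests a difference. Whether an expert is among the top $k$ depends only on pairwise comparisons of scores. The Top-$p$ rule instead compares a probability with a number, so it depends on the softmax normalizer, to which inactive experts contribute. Turning this into a lower bound takes more than counting regions, since a Top-$k$ model can have $\binom Kk$ of them and is nonlinear inside each.

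We show that, for linear gates, Top-$p$ efficiently simulates the other two rules and is exponentially more expressive than both. The contributions are the following.

**Collapse of dense and Top-$k$ routing.** At fixed accuracy, both rules are polynomially equivalent to Top-1, with an exponent that depends on neither $k$ nor the dimension (Theorem 4.1).

**The source of the power of Top-$p$.** The same collapse holds for Top-$p$, up to the weight of the last expert admitted (Theorem 4.2). An advantage beyond polynomial is therefore possible only when *few* experts are active. Two active experts already suffice to threshold a positive sum of exponentials (Proposition 4.3).

**Exponential separations.** We prove lower bounds for dense and Top-$k$ models, for all $k$ at once, that are tight up to a constant in the exponent (Theorems 4.4 and 4.5).

**A saving in samples.** The separation carries over to the least-squares estimator (Corollary 4.6).

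## 2 RELATED WORKS

**Theory of sparse routing.** He et al. (2026) give oracle inequalities for Top-$k$ gates, and Nguyen et al. (2026) study expert recovery. Su et al. (2026) measure Top-$k$ expressivity by counting regions. The closest result is due to Boix-Adserà and Rigollet (2025). They separate linearly routed Top-$k$ models with different $k$ by comparing numbers of active sets, with equal weights on the active experts.

**Approximation of balls.** De, Nadimpalli and Servedio (2023), building on Nazarov (2003), show that a polytope needs $2^{\Theta(\sqrt d)}$ facets to approximate the ball of Gaussian measure $1/2$ to a small constant error. Gorodzha, Hoehner and Kur (2026) show that $e^{O(d)}$ facets suffice for any convex set. Balls and concentric spheres are also familiar hard examples for neural networks (Safran and Shamir, 2017; Gilmer et al., 2018), and sums of exponentials are known approximators of convex shapes (Calafiore et al., 2020).

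Our results go beyond these in three ways. (i) They separate routing rules, and to our knowledge give the first such separation involving Top-$p$. (ii) They cover softmax weights and every $k\le K$, where counting active sets gives no exponential bound on $K$. (iii) Our Gaussian bound for the ball holds for arbitrary convex partitions, and it excludes any fixed advantage over guessing.

**Tools.** We use the Gumbel-max identity (Yellott, 1977), selection through a random subsample (Floyd and Rivest, 1975), Maurey's sampling argument (Pisier, 1981), and a Gaussian inequality of Hargé (2004).

## 3 BACKGROUND

**Notation.** Inputs $x\in\mathbb R^d$ have law $\mu$, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. A model has $K$ measurable experts $a_1,\dots,a_K$ with values in a Euclidean space. They satisfy $\|a_i(x)\|\le B$ on the support of $\mu$, where $B\ge1$. Every gate in this paper is a linear softmax gate with unrestricted parameters:
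$$
s_i(x)=w_i^\top x+c_i,\qquad g_i(x)=\frac{e^{s_i(x)}}{\sum_je^{s_j(x)}}.
$$

At each $x$, rank the experts by decreasing logit $s_i(x)$, with ties going to the smaller index. Let $(l)$ denote the expert of rank $l$, and put
$$
P_j=\sum_{l\le j}g_{(l)}(x),\qquad f_j(x)=\frac1{P_j}\sum_{l\le j}g_{(l)}(x)\,a_{(l)}(x).
$$
The **Top-$k$** model is $f_k$, and the **dense** model is the special case $k=K$. For $p\in(0,1)$, the **Top-$p$** model outputs $f_{k_x}(x)$, where $k_x=\min\{j:P_j\ge p\}$. These are the definitions of Ghosh et al. (2026).

If $j\le j'$, then $f_{j'}(x)$ is a convex combination of $f_j(x)$, with weight $P_j/P_{j'}$, and a vector of norm at most $B$. Hence
$$
\|f_j(x)-f_{j'}(x)\|\le 2B\,(1-P_j/P_{j'}).\tag{3.1}
$$

We write $K_p=2d+\lceil1/p\rceil$ and $B_p=3/(1-p)$. "Lipschitz" always refers to the input $x$.

## 4 APPROXIMATION ERROR RATES

Section 4.1 reduces dense and Top-$k$ routing to Top-1. Section 4.2 identifies where this reduction fails for Top-$p$. Section 4.3 gives the separations, and Section 4.4 their statistical consequence. Proofs are in the supplement.

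### 4.1 Dense and Top-k MoE Classes

**Theorem 4.1.** *Let $\mu$ be arbitrary and let $f$ be a Top-$k$ model with $K$ experts, $1\le k\le K$. For every integer $m\ge1$ there is a Top-1 model $h$ with at most $K^{3m}$ experts, each an average of $m$ experts of $f$, such that*
$$
\|f-h\|_\mu\le \frac{3B}{\sqrt m}.
$$

**Remark (Interpretation).** Averaging preserves the bound $B$, Lipschitz constants, and convex classes such as constant or linear experts. Conversely, a Top-1 model is a limit of dense, Top-$k$ or Top-$p$ models with the same experts: break ties by a small change of the biases, then multiply the logits by a large number. So Top-$p$ approximates every dense or Top-$k$ model to accuracy $\varepsilon$ with $K^{O(B^2/\varepsilon^2)}$ experts.

**Remark (The exponent is optimal).** This follows from a packing argument like that of Boix-Adserà and Rigollet (2025). Take $\mu=\mathcal N(0,I_K)$, $s_i=\delta x_i$ and $a_i=e_i\in\mathbb R^K$. As $\delta\downarrow0$, the Top-$k$ output tends to $\mathbf 1_A/k$ for a uniform $k$-subset $A$. An approximation with error $1/(3\sqrt k)$ is within $1/(2\sqrt k)$ of this output with probability above $1/2$. Two subsets served in this way by the same value share at least $k/2$ elements, so one value serves probability at most $2^k(k/K)^{k/2}$. Hence $\frac12(K/4k)^{k/2}$ constant experts are needed.

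### 4.2 Top-p MoE Class

The proof of Theorem 4.1 locates the end of the active set approximately, by sampling. For Top-$p$, an arbitrarily small error in the threshold can add or remove a whole expert. This is the only obstruction.

**Theorem 4.2.** *Let $\mu$ be arbitrary and let $f$ be a Top-$p$ model with $K$ experts. For every $m\ge1$ there is a Top-1 model $h$ with at most $K^{4m}$ experts, each an average of $m$ experts of $f$, such that*
$$
\|f-h\|_\mu\le\frac{2B}{p}\Big(\|g_{(k_x)}\|_\mu+\frac2{\sqrt m}\Big).
$$

Since $g_{(k_x)}\le1/k_x$, a Top-$p$ model that activates many experts also collapses to Top-1. The next result shows what can happen when it activates one or two.

**Proposition 4.3.** *Let $\Phi=\sum_{j=1}^Me^{\ell_j}$ with each $\ell_j$ affine, and let $p\in(0,1)$. There is a Top-$p$ model with $M+\lceil1/p\rceil$ constant experts in $[0,B_p]$ which, at every $x$ with $\Phi(x)\le2$, activates at most two experts and outputs exactly $\mathbf 1\{\Phi(x)>1\}$.*

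**Remark (Inactive experts).** The $M$ experts that encode $\Phi$ are never activated on $\{\Phi\le2\}$. They act only through the normalizer, like hidden units of a network. Under Top-$k$ routing, deleting experts that are never activated would leave the output unchanged.

### 4.3 Separation of Top-p from Dense and Top-k Routing

We apply Proposition 4.3 to a multiple of
$$
\Psi_\delta(x)=\sum_{j=1}^d\cosh(\delta x_j),
$$
which is a sum of $2d$ exponentials with nearly spherical level sets. In both theorems below, $d\ge2$, outputs are scalar, and the target $f_\star$ takes the values $0$ and $1$ with equal probability. The constant predictor $1/2$ therefore has error exactly $1/2$.

**Theorem 4.4 (Two spheres).** *Let $0<\gamma<1$. Let $\mu$ be the equal mixture of the uniform laws on the centered spheres of radii $1$ and $1-\gamma$, and let $f_\star$ be the indicator of the outer sphere.*

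*(i) For every $p$, a Top-$p$ model with $K_p$ constant experts in $[0,B_p]$ equals $f_\star$ on both spheres and activates at most two experts there.*

*(ii) Let $0<\varepsilon<1/2$. If a dense or Top-$k$ model $f$ with $K$ experts, each $L$-Lipschitz and bounded by $B$, satisfies $\|f-f_\star\|_\mu\le\frac12-\varepsilon$, then*
$$
K^{110B^2/\varepsilon^2}\ \ge\ \frac\varepsilon2\left(\frac{\varepsilon}{8(d+L)\gamma}\right)^{(d-1)/2}.
$$

*(iii) A Top-1 model with at most $1+(3/\sqrt\gamma)^d$ constant experts in $\{0,1\}$ equals $f_\star$ on both spheres.*

**Remark (Size of the gap).** Fix $B$ and $\varepsilon$, and take $\gamma=d^{-2}$ and $L\le d$. Dense and Top-$k$ models then need $d^{\Theta(d)}$ experts, against $2d+2$ for Top-$p$ with $p\ge1/2$. In the plane, six Top-$p$ experts suffice for every $\gamma$, while the number required by the other rules is unbounded as $\gamma\to0$. So no distribution-free simulation of Top-$p$ by Top-$k$ exists, whatever its size.

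**Theorem 4.5 (Gaussian inputs).** *Let $\mu=\mathcal N(0,I_d)$ and $f_\star(x)=\mathbf 1\{\|x\|^2>t_d\}$, where $t_d$ is the median of $\chi^2_d$.*

*(i) For every $p$ and $\varepsilon>0$, a Top-$p$ model with $K_p$ constant experts in $[0,B_p]$ equals $f_\star$ and activates at most two experts, outside a set of measure $\varepsilon$.*

*(ii) Every dense or Top-$k$ model $f$ with $K\ge2$ constant experts bounded by $B$ satisfies*
$$
\|f-f_\star\|_\mu\ \ge\ \frac12-16\left(\frac{B^2\log K}{\sqrt d}\right)^{1/4}.
$$
*For $L$-Lipschitz experts bounded by $B$, the same holds with $\frac12$ replaced by $\frac1{4+16L}$.*

**Remark (Sharpness).** For fixed $\varepsilon$, the ball of radius $\sqrt d$ differs in Gaussian measure by at most $\varepsilon$ from an intersection of $2^{O(\sqrt d)}$ halfspaces (De et al., 2023, Theorem 27). This ball has measure $\frac12+o(1)$. An intersection $\{\ell_j\le0\text{ for all }j\}$ is recognized by the Top-1 model with logits $0,\ell_1,\ell_2,\dots$. Thus, for constant experts and fixed $B$, the best error tends to $1/2$ when $\log K/\sqrt d\to0$, and to $0$ when $\log K/\sqrt d\to\infty$.

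### 4.4 Sample Complexity of Least Squares

Take $\mu$ and $f_\star$ as in Theorem 4.5. We observe $y_t=f_\star(x_t)+\xi_t$ for $t\le n$, where $x_t\sim\mu$ and $\xi_t\sim\mathcal N(0,1)$ are all independent. Fix $p$, and give every class constant experts in $[-B_p,B_p]$.

A *least-squares estimator* is any member of the class whose mean squared training loss is within $1/n$ of the infimum. We count its error both on and off the sample:
$$
\mathrm{Err}(\hat f)=\|\hat f-f_\star\|_n^2+\|\hat f-f_\star\|_\mu^2,\qquad \|h\|_n^2=\frac1n\sum_th(x_t)^2.
$$

**Corollary 4.6.** *There are constants $c,C>0$, depending only on $p$, with the following properties.*

*(i) Every least-squares estimator over the Top-$p$ class with $K_p$ experts has $\mathbb E\,\mathrm{Err}(\hat f)\le Cd^4/\sqrt n$.*

*(ii) Let $C\le n\le e^{c\sqrt d}$. With probability at least $0.9$, simultaneously for all $1\le k\le K<\infty$, every least-squares estimator over the Top-$k$ class with $K$ experts has $\mathrm{Err}(\hat f)\ge1/16$.*

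**Remark (Relation to the minimax bound).** The lower bound of Ghosh et al. (2026) concerns the hardest member of a class with a given $K$, so there is no conflict. Here the target is fixed, and the routing rule determines how large $K$ must be. Small dense and Top-$k$ models cannot represent the target, and large ones fit the noise. We have not optimized the bound in (i).

## 5 CONCLUSION

With linear gates, bounded experts and fixed accuracy, the three routing rules fall into two levels of expressive power. Dense routing and all Top-$k$ rules are polynomially equivalent. Top-$p$ simulates them and can be exponentially smaller. Its advantage comes from the decision to admit one last expert, which thresholds the whole softmax normalizer at once.

Three questions remain. Our lower bounds rely on linear gates, and we do not know whether the separation persists for quadratic or neural gates. The exponent $\sqrt d$ is exact for the Gaussian ball, but other Top-$p$ models may give a larger Gaussian gap. Finally, our results concern representation and global least squares, and do not show that gradient training uses inactive experts in this way.

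---

# Supplementary Materials

## A Supplementary to *Background*

An *argmax tree* is a finite rooted tree with an affine function on each edge and an expert at each leaf. An input starts at the root and repeatedly follows the outgoing edge of largest value. The output is the value of the expert at the leaf reached.

**Lemma A.1 (Flattening).** *If $\mu$-almost every input meets no tie, the function computed by an argmax tree is an $L^2(\mu)$ limit of Top-1 models having one expert for each leaf.*

*Proof.* Give a leaf reached through edges $\ell_1,\dots,\ell_h$ the logit $\sum_t\lambda^{-t}\ell_t$. Fix an input that meets no tie. If another leaf branches off its path at step $t$, the logit of the correct leaf exceeds that leaf's logit by $\lambda^{-t}(\Delta+O(1/\lambda))$ for some $\Delta>0$. So Top-1 selects the correct leaf for all large $\lambda$. The experts are bounded, so dominated convergence applies. ∎

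Let $G_1,\dots,G_K$ be independent standard Gumbel variables. The Gumbel-max identity says that, for a fixed set $A$, the maximizer of $s_i+G_i$ over $i\in A$ has law proportional to $e^{s_i}$. We need to compute this maximizer for a set $A$ that depends on $x$, without listing the exponentially many possibilities for $A$.

**Lemma A.2 (Sampling above a pivot).** *Fix an expert $J$ and let $A(x)=\{i:s_i(x)\ge s_J(x)\}$. There is an argmax tree, depending on $G$ and having at most $K^2$ leaves, with the following property. At each $x$ with distinct logits, it almost surely meets no tie and selects the maximizer of $s_i(x)+G_i$ over $A(x)$.*

*Proof.* Relabel the experts so that $G_1>\dots>G_K$. The tree is a chain of nodes $l=1,\dots,J$, with the following edges at node $l$:

- for each $i\ge l$, an edge "stop at $i$" with value $s_i+G_i$;
- if $l<J$, an edge to node $l+1$ with value $s_J+G_l$.

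There are at most $K^2$ leaves. At a fixed $x$, two edges carrying different Gumbel variables tie with probability zero. Two edges carrying the same one tie only if $s_l=s_J$, which is excluded.

Suppose the input stops at $i$ from node $l$. At each earlier node $l'$ it continued, so $s_J+G_{l'}>s_{l'}+G_{l'}$. Hence $A(x)\subseteq\{l,\dots,K\}$. Moreover,
$$
s_i+G_i\ge s_J+G_l\ge s_J+G_i,
$$
where for $l=J$ the first inequality uses the edge "stop at $J$". Hence $i\in A(x)$. Since $i$ maximizes $s_j+G_j$ over $j\ge l$, it is the maximizer over $A(x)$. ∎

## B Supplementary to *Approximation Error Rates*

### B.1 Proofs of Theorems 4.1 and 4.2

At each $x$ we draw a random rank $R$, specified below. We then draw $m$ experts independently, choosing rank $l\le R$ with probability $g_{(l)}/P_R$. Let $H(x)$ be the average of their outputs. Given $R$, its mean is $f_R(x)$, so
$$
\mathbb E\|H(x)-f(x)\|^2\le \frac{B^2}m+\mathbb E\|f_R(x)-f(x)\|^2.\tag{B.1}
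$$

**Step 1: The rank for Top-$k$.** If $k\le m$, take $R=k$. Otherwise mark each expert independently with probability $m/k$. Let $R$ be the rank of the $m$-th best marked expert, or $R=K$ if fewer than $m$ are marked.

In the second case $R$ has the law of $\min(R',K)$, where $R'$ is the time of the $m$-th success in Bernoulli$(m/k)$ trials. This time has mean $k$ and variance at most $k^2/m$. Since $k\le K$, we get $\mathbb E(R-k)^2\le k^2/m$.

The ratio $P_j/j$ is nonincreasing, so (3.1) gives $\|f_R(x)-f_k(x)\|\le2B|R-k|/k$. The right side of (B.1) is therefore at most $5B^2/m$.

**Step 2: The rank for Top-$p$.** Draw $m$ experts independently from $g(x)$, and let $R$ be the $\lceil pm\rceil$-th smallest of their ranks, counted with multiplicity. Equivalently, $R=\min\{j:P_j\ge U\}$, where $U$ is the $\lceil pm\rceil$-th smallest of $m$ independent uniform variables.

The mean of $U$ is within $1/(m+1)$ of $p$, and its variance is at most $1/(4m)$. Hence $\mathbb E(U-p)^2\le1/(2m)$.

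If $U\ge p$, then $R\ge k_x$ and $p\le P_{k_x}\le P_R\le U+g_{(k_x)}$. If $U<p$, then $U\le P_R\le P_{k_x}\le p+g_{(k_x)}$. In both cases (3.1) gives
$$
\|f_R(x)-f(x)\|\le\frac{2B}p\big(|U-p|+g_{(k_x)}\big).
$$
By (B.1) and Minkowski's inequality,
$$
\Big(\int\mathbb E\|H-f\|^2d\mu\Big)^{1/2}\le\frac B{\sqrt m}+\frac{2B}p\Big(\frac1{\sqrt{2m}}+\|g_{(k_x)}\|_\mu\Big).
$$
In both steps, the root mean squared error is strictly below the bound claimed in the theorem.

**Step 3: Removing ties.** Run the same procedure with logits $s_i-ti$, where $t>0$. For all but countably many $t$, these logits are distinct $\mu$-almost everywhere. At a fixed $x$, their ranking agrees with the original ranking for small $t$, and the gate weights converge as $t\downarrow0$. The law of $H(x)$, which is supported on a fixed finite set, therefore converges too.

By dominated convergence we can fix a $t$ for which the logits are almost everywhere distinct and the strict bounds still hold, with the error measured against the original $f$.

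**Step 4: A random tree that computes $H$.** We first identify the expert $J$ of rank $R$, using randomness shared by all inputs.

For Top-$k$, select the best expert, then the best of the rest, and so on. Do this $k$ times among all experts if $k\le m$, and $m$ times among the marked experts otherwise. If too few are marked, one node with values $-s_i$ finds the expert of rank $K$. This takes at most $K^m$ leaves.

For Top-$p$, use $m$ nodes with values $s_i+G_i$ and fresh Gumbel variables to draw the sample. At most $m$ further nodes sort its distinct members. This takes at most $K^{2m}$ leaves.

Below each leaf, attach in succession $m$ independent trees from Lemma A.2 with that leaf's pivot $J$. Label each final leaf by the average of the $m$ experts they selected. The total number of leaves is at most $K^{3m}$ for Top-$k$ and $K^{4m}$ for Top-$p$. At almost every $x$, the output has the law of $H(x)$.

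**Step 5: Fixing the randomness.** By Fubini's theorem, some realization of the tree meets no tie at almost every $x$ and has error strictly below the claimed bound. Lemma A.1 turns it into the required Top-1 model. ∎

### B.2 Proof of Proposition 4.3

Put
$$
q=\frac{1-p}p,\qquad r=\lceil q\rceil,\qquad \eta=\frac q{2r+2},\qquad \beta=\frac{q-\eta}r.
$$
Then $2\eta<\beta<1$. Since $\eta\le q/4$ and $r<1/p$, we also have $\beta\ge3(1-p)/4$, so $1+1/\beta\le B_p$. Use the following $1+r+M=M+\lceil1/p\rceil$ experts.

| Number of experts | Weight $e^{s_i(x)}$ | Output |
|---|---|---|
| $1$ | $1$ | $0$ |
| $r$ | $\beta$ | $1+1/\beta$ |
| $M$ | $\eta e^{\ell_j(x)}$ | $0$ |

The total weight is $Z=1/p+\eta(\Phi-1)$. Where $\Phi\le2$, the two largest weights are $1$ and $\beta$, and all weights in the last row are smaller than $\beta$.

If $\Phi\le1$, then $P_1=1/Z\ge p$. Only the first expert is active, and the output is $0$.

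If $1<\Phi\le2$, then $P_1<p$. On the other hand $pZ\le1+p\eta\le1+\beta$, so $P_2\ge p$. Exactly two experts are active, and the output is $\beta(1+1/\beta)/(1+\beta)=1$. ∎

### B.3 Proof of Theorem 4.4

**Step 1: The constructions.** For $|z|\le1$ we have $0\le\cosh z-1-z^2/2\le z^4/20$. Take $\delta=\sqrt\gamma$ and $\tau=d+\gamma/2-\gamma^2/4$. On the outer sphere, $\Psi_\delta\ge d+\gamma/2>\tau$. On the inner sphere,
$$
\Psi_\delta\le d+\frac{\gamma(1-\gamma)}2+\frac{\gamma^2}{20}<\tau.
$$
On both, $\Psi_\delta\le d\cosh1\le2\tau$. Proposition 4.3 with $\Phi=\Psi_\delta/\tau$ proves (i).

For (iii), take a $\sqrt\gamma$-net $\{z_j\}$ of the unit sphere with at most $(3/\sqrt\gamma)^d$ points. The quantity $\max_j\langle z_j,x\rangle$ is at least $1-\gamma/2$ on the outer sphere and at most $1-\gamma$ on the inner one. Use the logits $\langle z_j,x\rangle$ with output $1$, and the constant logit $1-3\gamma/4$ with output $0$.

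**Step 2: Reduction to convex cells.** For (ii), apply Theorem 4.1 with $m=\lceil36B^2/\varepsilon^2\rceil$. It gives a Top-1 model $h$ with $N\le K^{110B^2/\varepsilon^2}$ experts and
$$
\|h-f_\star\|_\mu\le\tfrac12(1-\varepsilon).\tag{B.2}
$$
The routing cells of $h$ are intersections of open and closed halfspaces. They form a convex partition, and $h$ is $L$-Lipschitz on each cell. Put
$$
\rho^2=\frac{8(d+L)\gamma}\varepsilon,\qquad\theta=\frac{4\gamma}{\rho^2},\qquad\text{so that }(d+L)\theta=\frac\varepsilon2.
$$
We may assume $\rho\le1$, since otherwise the claim is trivial.

Let $\sigma$ be the uniform probability measure on the unit sphere $S$. In each cell that meets $S$, choose a point $y\in S$, and discard the points of that cell at distance less than $\rho$ from $y$. Let $E$ be what remains of $S$.

A cap of angular radius $\phi\le\pi/2$ has measure at most $\frac12\sin^{d-1}\phi$. Indeed, its area is proportional to $\int_0^{\sin\phi}z^{d-2}(1-z^2)^{-1/2}dz$, and rescaling $z$ compares it with a hemisphere. The discarded caps have $\sin\phi\le\rho$, so
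$$
\sigma(E)\ge1-N\rho^{d-1}.
$$

**Step 3: Moving along chords.** Let $x\in E$, and let $y$ be the chosen point of its cell. Write $x=y+2u\omega$, where $\omega$ is a unit vector and $u=\|x-y\|/2\ge\rho/2$. Then $\langle y,\omega\rangle=-u$.

Put $r=1-\gamma$. Since $u^2>2\gamma\ge1-r^2$, we can define
$$
u'=\sqrt{u^2-(1-r^2)}>0,\qquad T(x)=y+(u+u')\,\omega.
$$
The point $T(x)$ has norm $r$ and lies on the segment $[y,x]$. By convexity it is in the same cell as $x$. The map $T$ is injective, because it preserves both the cell and the direction from that cell's chosen point. It moves points by
$$
\|x-T(x)\|=u-u'=\frac{1-r^2}{u+u'}\le\frac{2\gamma}u\le\frac{4\gamma}\rho\le\theta.
$$

A surface seen from $y$ at distance $t$ in direction $\omega$, with unit normal $\nu$, has area element $t^{d-1}d\omega/|\langle\nu,\omega\rangle|$. Here $\langle x,\omega\rangle=u$ and $\langle T(x)/r,\omega\rangle=u'/r$. The Jacobian of $T$ with respect to the uniform probability measures on the two spheres is therefore
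$$
\Big(\frac{u+u'}{2u}\Big)^{d-1}\frac u{u'}\,r^{2-d}\ \ge\ \Big(1-\frac\gamma{u^2}\Big)^{d-1}\ \ge\ 1-d\theta.
$$

**Step 4: The error.** For $x\in E$ we have $|h(x)-h(Tx)|\le L\theta$, whereas the target values at these points are $1$ and $0$. Changing variables on the inner sphere,
$$
\begin{aligned}
\|h-f_\star\|_\mu^2&\ge\frac{1-d\theta}2\int_E\big[(1-h(x))^2+h(Tx)^2\big]\,d\sigma(x)\\
&\ge\frac14(1-d\theta)(1-L\theta)^2\,\sigma(E).
\end{aligned}
$$
The factors $1-d\theta$, $1-L\theta$ and $\sigma(E)$ lie in $[0,1]$. Taking square roots gives
$$
\|h-f_\star\|_\mu\ge\tfrac12\big(1-\varepsilon/2-N\rho^{d-1}\big).
$$
Comparison with (B.2) yields $N\ge\frac\varepsilon2\rho^{-(d-1)}$, which proves (ii). ∎

### B.4 Proof of Theorem 4.5

Let $Z\sim\mathcal N(0,I_d)$. Let $\nu$ be its law conditioned on a convex set of positive measure, and let $b$ be the mean of $\nu$. We use three published facts.

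- For convex $\varphi$, $\mathbb E_\nu\varphi(X-b)\le\mathbb E\varphi(Z)$ (Hargé, 2004, Theorem 1.1).
- For Lipschitz $\psi$, $\operatorname{Var}_\nu\psi\le\mathbb E_\nu\|\nabla\psi\|^2$ (Brascamp and Lieb, 1976).
- A log-concave density on $\mathbb R$ with variance one is at most $1$ (Lovász and Vempala, 2007, Lemma 5.5).

**Lemma B.1.** *Partition $\mathbb R^d$ into at most $N$ convex cells. For the cells of positive measure, let $v_i$ be the Gaussian measure and $\mathbb E_i$ the conditional expectation. Then*
$$
\sum_iv_i\,\big|\mathbb E_if_\star-\tfrac12\big|\le5\left(\frac{\log N}{\sqrt d}\right)^{1/2}.
$$

*Proof.* Let $b_i=\mathbb E_iX$. By Jensen's inequality,
$$
e^{\|b_i\|^2}\le\mathbb E_ie^{\langle b_i,X\rangle}\le e^{\|b_i\|^2/2}/v_i.
$$
Hence $\sum_iv_i\|b_i\|^2\le2\sum_iv_i\log(1/v_i)\le2\log N$.

Put $Q(x)=(\|x\|^2-t_d)/\sqrt{2d}$ and $F_t=(Q-t)_+$, which is convex. The noncentral chi-square variable $\|Z+b_i\|^2$ is distributed as $\chi_d^2$ plus an independent nonnegative variable of mean $\|b_i\|^2$. Hargé's inequality therefore gives
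$$
\mathbb E_iF_t-\mathbb EF_t\le\mathbb EF_t(Z+b_i)-\mathbb EF_t(Z)\le\frac{\|b_i\|^2}{\sqrt{2d}}.
$$
The left sides have weighted average zero, so their weighted absolute sum is twice the weighted sum of their positive parts. Thus, for every $t$,
$$
\sum_iv_i\,|\mathbb E_iF_t-\mathbb EF_t|\le\frac{4\log N}{\sqrt{2d}}\le\frac{3\log N}{\sqrt d}.
$$

For $t>0$, compare $f_\star=\mathbf 1\{Q>0\}$ with the ramp $(F_0-F_t)/t$. Since $d\ge2$, the variable $Q$ has a log-concave density, and its variance is one. The two functions are thus within $t/2$ in $L^1(\mu)$. It follows that
$$
\sum_iv_i\,\big|\mathbb E_if_\star-\tfrac12\big|\le t+\frac{6\log N}{t\sqrt d}.
$$
Optimizing over $t$ and using $2\sqrt6<5$ completes the proof. ∎

We now prove the theorem.

**Step 1: The construction.** Apply Proposition 4.3 to $\Phi_\delta=\Psi_\delta/(d+\delta^2t_d/2)$. Fix $x$ with $\|x\|^2\ne t_d$. By Taylor expansion, for all small $\delta$ we have $\Phi_\delta(x)\le2$ and $\mathbf 1\{\Phi_\delta(x)>1\}=f_\star(x)$. Letting $\delta\downarrow0$ proves (i).

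**Step 2: Reduction to convex cells.** Put $\alpha=\log K/\sqrt d$ and $\zeta=(B^2\alpha)^{1/4}$. We may assume $\alpha\le1$, since otherwise (ii) is trivial. Apply Theorem 4.1 with $m=\lceil B/\sqrt\alpha\rceil\le2B/\sqrt\alpha$. It gives a Top-1 model $h$ with $\|f-h\|_\mu\le3\zeta$.

On the cells of $h$, Lemma B.1 gives
$$
\sum_iv_i\,\big|\mathbb E_if_\star-\tfrac12\big|\le5\sqrt{3m\alpha}\le13\zeta.
$$
Since $\operatorname{Var}_if_\star=\frac14-(\mathbb E_if_\star-\frac12)^2\ge\frac14-\frac12|\mathbb E_if_\star-\frac12|$, we obtain
$$
\Big(\sum_iv_i\operatorname{Var}_if_\star\Big)^{1/2}\ge\frac12-13\zeta.\tag{B.3}
$$

**Step 3: Constant experts.** Here $h$ is constant on each cell, so $\|h-f_\star\|_\mu$ is at least the left side of (B.3). The triangle inequality gives $\|f-f_\star\|_\mu\ge\frac12-16\zeta$.

**Step 4: Lipschitz experts.** On cell $i$, the model $h$ equals an $L$-Lipschitz function $a$. Put $\psi=\min\{1,(2a-\frac12)_+\}$. The map $a\mapsto\psi$ is 2-Lipschitz and fixes $0$ and $1$, so $|\psi-f_\star|\le2|a-f_\star|$. Also, almost everywhere,
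$$
\|\nabla\psi\|\le2L\,\mathbf 1\{\tfrac14\le a\le\tfrac34\}\le8L\,|a-f_\star|.
$$
By the Brascamp–Lieb inequality,
$$
(\operatorname{Var}_if_\star)^{1/2}\le\big(\mathbb E_i(\psi-f_\star)^2\big)^{1/2}+(\operatorname{Var}_i\psi)^{1/2}\le(2+8L)\big(\mathbb E_i(a-f_\star)^2\big)^{1/2}.
$$
Together with (B.3), this gives $\|h-f_\star\|_\mu\ge\frac1{4+16L}-13\zeta$. The triangle inequality finishes the proof. ∎

### B.5 Proof of Corollary 4.6

**Step 1: Top-$p$.** We use the Karpinski–Macintyre bound (Anthony and Bartlett, 1999, Theorem 8.14). A class of binary functions with $W$ real parameters, computed by at most $T$ arithmetic operations, comparisons and exponentials, has VC dimension $O(W^2T^2)$.

The test $f(x)>z$ for our Top-$p$ class has $W,T=O(d^2)$, with constants depending on $p$. The class therefore has pseudo-dimension $V=O(d^8)$, and it is bounded by $B_p$. The covering bound for VC-subgraph classes and Dudley's entropy integral (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8), with symmetrization, give
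$$
\mathbb E\sup_f\Big|\|f-f_\star\|_n^2-\|f-f_\star\|_\mu^2\Big|+\mathbb E\sup_f\Big|\frac1n\sum_t\xi_t(f-f_\star)(x_t)\Big|\le C\sqrt{\frac Vn}.
$$

By Step 1 of Section B.4, almost surely some member of the class equals $f_\star$ at every sample point. Comparing training losses with this member gives
$$
\|\hat f-f_\star\|_n^2\le\frac2n\sum_t\xi_t(\hat f-f_\star)(x_t)+\frac1n.
$$
The last two displays prove (i).

**Step 2: Top-$k$ with $K\le n$.** Choose $c$ so that $16(B_p^2c)^{1/4}\le1/4$. Since $\log K\le c\sqrt d$, Theorem 4.5(ii) shows that every member of the class has $\|f-f_\star\|_\mu\ge1/4$. For $K=1$ the model is constant, and the same bound is immediate.

**Step 3: Top-$k$ with $K>n$.** Let $\bar y$ be the projection of $y$ onto the cube $[-B_p,B_p]^n$. The sample points are almost surely distinct. Give expert $t\le n$ the output $\bar y_t$ and the logit $\lambda(\langle x_t,x\rangle-\|x_t\|^2/2)$, and give the remaining experts the logit $-\lambda^2$. As $\lambda\to\infty$, the fitted values tend to $\bar y$, for every $k$.

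All fitted vectors lie in the cube, so the infimum of the training loss is $\|y-\bar y\|_n^2$. The projection inequality for a convex set then gives
$$
\|\hat f-\bar y\|_n^2\le\|\hat f-y\|_n^2-\|\bar y-y\|_n^2\le\frac1n.
$$

Since $B_p\ge3$, we have $|\bar y_t-f_\star(x_t)|\ge\min(|\xi_t|,1)$. Also $\mathbb P(|\xi_t|\ge1)>0.31$. For $n\ge C$, with probability at least $0.9$, at least a quarter of the noise variables therefore satisfy $|\xi_t|\ge1$. This event does not depend on $K$ or $k$, and on it
$$
\|\hat f-f_\star\|_n\ge\frac12-\frac1{\sqrt n}\ge\frac14.
$$
Together with Step 2, this proves (ii). ∎
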